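\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ph}{\hat{\mathbb P}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Calibrating Wasserstein radii by the expected number of equilibria in randomly perturbed semialgebraic games with private data}
\author{Claude}
\date{Autonomous unpublished manuscript}
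\maketitle

\begin{abstract}
We consider Wasserstein distributionally robust generalized Nash equilibrium problems in which every agent holds a private dataset. For general costs, the available out-of-sample certificates need a radius that deteriorates either with the dimension $p$ of the uncertainty or with the number of agents. For semialgebraic convex games with compact uncertainty sets and independent datasets, we show that both quantities can be replaced by the logarithm of the expected number of equilibria. Suppose that an agent with $n$ decision variables and $K$ samples randomizes its radius and adds a random linear term to its cost, both at the scale of the statistical error. Then a radius of order $\sqrt{(n+\ln(M/\beta))/K}$, relative to the diameter of its uncertainty set, certifies its cost at all variational equilibria with confidence $1-\beta$. Its Nash gap in the true game is at most of the same order. Here $M$ is the expected number of variational equilibria, counted together with the agent's Wasserstein multiplier. Neither monotonicity nor a bound on the sensitivity of the rivals is required. For fixed $p\ge3$ and $\beta$, we reduce the certifying radius to order $(n+\ln M)^{1/2-1/p}K^{-1/2}$, and we prove that this order is optimal for $n=1$ and $\ln M\le K$. Finally, a radius of order $K^{-1/p}$ can be necessary if the linear term is omitted, even when $M=1$, or if the equilibrium is only unique with high probability.
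\end{abstract}

\section{Introduction}
Participants in electricity markets and other networked systems often know their uncertain costs only through data that they do not share. Pantazis, Franci and Grammatico \cite{PFG} model this situation as a distributionally robust (DR) generalized Nash equilibrium problem. Each agent minimizes its worst expected cost over a Wasserstein ball centered at its own empirical distribution. They show that, with high confidence, the robust costs at any equilibrium are upper bounds on the true costs. As in \cite{MEK}, the argument requires each ball to contain the true distribution. For $K$ samples in dimension $p\ge3$, this calls for a radius of order $K^{-1/p}$ \cite{FG}. Later works on such games \cite{PRG,WPG} concentrate on computing equilibria.

For a single decision maker, radii of order $K^{-1/2}$ suffice asymptotically \cite{BKM}, for linear models \cite{SKM}, and, under regularity conditions, for loss classes of bounded complexity \cite{Gao}. In a game, however, the loss of an agent is indexed by the decisions of all agents. Covering the joint decision set as in \cite[Corollary~2]{Gao} gives a radius that grows like the square root of the total number of decision variables. Certificates that do not depend on the number of agents are known for scenario programs with aggregative structure \cite{PFM}.

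The decisions of the rivals cannot simply be treated as constants. They respond to the agent's decision, which depends on the agent's data, and so they may steer its cost towards events that its sample has missed. The same feedback is studied in adaptive data analysis \cite{DFH,GLL}, where the remedy is to replace empirical averages by protected answers to a sequence of queries. Here we keep the empirical centers and analyze the equilibria themselves. If the joint response of the rivals is single-valued and Lipschitz continuous, one can cover the agent's own decision set instead of the joint one. But the Lipschitz constant is a property of the other agents' costs. It may be exponential in the number of agents, and it need not be finite.

We show that, after a small random perturbation, the sensitivity of the rivals no longer matters. It is enough to control the expected number of equilibria.

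\subsection{Main Contributions}
The results on games assume semialgebraic costs that are convex and differentiable in each agent's own decision, with a gradient that is Lipschitz in the uncertainty. They also assume compact uncertainty sets and independent datasets.
\begin{enumerate}
\item We prove a counting inequality for $d$ sample-average semialgebraic inclusions with a randomly perturbed right-hand side, in any number of unknowns (Theorem~\ref{thm:count}). The expected number of solutions at which a bounded statistic has sampling error above $\delta$ is at most $2\cdot6^de^{-K\delta^2/8}$ times the expected number of all solutions, up to a factor determined by the perturbation.
\item Let an agent with $n$ decision variables randomize its radius and a linear term of its cost. Let $M$ be the expected number of variational equilibria, counted with the agent's Wasserstein multiplier. A radius of order $\sqrt{(n+\ln(M/\beta))/K}$ then certifies all of them with confidence $1-\beta$, and the agent's true Nash gap is at most of that order (Theorem~\ref{thm:main}). The rivals enter only through $M$. For fixed $p\ge3$ and $\beta$, a radius of order $(n+\ln M)^{1/2-1/p}K^{-1/2}$ suffices for the certificate (Theorem~\ref{thm:refined}).
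\item We show that the last order is optimal for $n=1$ and $\ln M\le K$ (Theorem~\ref{thm:lower}). The order $K^{-1/p}$ of \cite{PFG} is the endpoint $\ln M\asymp K$. The same theorem shows that the random linear term cannot be dropped, and that the expected number of equilibria cannot be replaced by the observed one.
\end{enumerate}
The guarantees need a prior bound on $M$, and they are void if a continuum of equilibria occurs with positive probability.

The random linear term is the objective perturbation of differential privacy \cite{CMS}. Its analysis there compares Jacobian determinants by means of strong convexity and smoothness constants, which are not available in our setting. We instead combine the symmetrization of \cite{VC} with the area formula that underlies Kac--Rice counts \cite{AW}. The key observation is that the Jacobian determinant is a polynomial of degree at most $n+1$ in the symmetrization signs, however many agents there are. Hypercontractivity prevents such a polynomial from concentrating on the rare samples that are overfitted.

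\section{Problem formulation}\label{sec:problem}
\subsection{Preliminaries}
The Euclidean norm is $\|\cdot\|$. For a convex set $C$, we write $N_C$ for its normal cone, $\ri C$ for its relative interior, and $\lin C$ for the subspace parallel to its affine hull.

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts \cite{BCR}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. So is the set of points over which a semialgebraic map has a fiber of a given dimension.
\item[(S2)] Semialgebraic maps do not increase dimension. If all fibers of a semialgebraic surjection $A\to B$ have dimension $e$, then $\dim A=\dim B+e$. Closure preserves dimension, and sets of dimension zero are finite. A semialgebraic subset of $\R^d$ is Lebesgue null if and only if its dimension is less than $d$.
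\item[(S3)] A semialgebraic set is a finite disjoint union of sets that are semialgebraically homeomorphic to open cubes. A semialgebraic map on $(0,1)^d$ is $C^1$ outside a closed semialgebraic set of dimension less than $d$.
\end{itemize}
The finite fibers of a semialgebraic map can be enumerated by finitely many semialgebraic maps. Hence the sums over solutions that appear below are measurable.

The area formula \cite[Section~3.3]{EG} states that, for an open set $U\subseteq\R^d$, a $C^1$ map $\Phi:U\to\R^d$ and a Borel function $G\ge0$,
\begin{equation}\label{eq:area}
\int_{\R^d}\sum_{u\in\Phi^{-1}(w)}G(u)\,dw=\int_UG(u)\,|\det \mathrm D\Phi(u)|\,du .
\end{equation}
Finally, $\sigma$ is uniform on $\{-1,1\}^K$, and $\|Z\|_{L^q}:=(\E_\sigma|Z|^q)^{1/q}$.

\begin{lemma}\label{lem:rad}
(i) If $J$ is a polynomial of degree at most $d$ in $\sigma$, then $\|J\|_{L^4}\le3^{d/2}\|J\|_{L^2}$.
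(ii) For any vectors $a_1,\dots,a_K$, it holds that $\E_\sigma\exp\|\sum_k\sigma_ka_k\|\le2\exp(\frac12\sum_k\|a_k\|^2)$.
\end{lemma}
\begin{proof}
Part (i) is Bonami's lemma \cite[Section~9.1]{OD}. For (ii), expanding the inner products shows that each even moment of $\|\sum_k\sigma_ka_k\|$ is at most the corresponding moment of $\sum_k\sigma_k\|a_k\|$. Now use $e^z\le2\cosh z$ and $\cosh z\le e^{z^2/2}$.
\end{proof}

\subsection{Randomly perturbed DR generalized Nash equilibrium problems}
Agent $i\in\mc N=\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $X_i\subset\R^{n_i}$. The profile $x=(x_i,x_{-i})$ must lie in a set $\mc X\subseteq\prod_iX_i$ that includes the shared constraints. The agent's cost is $h_i(x,\xi_i)$, where $\xi_i$ has an unknown distribution $\PP_i$ on $\Xi_i\subset\R^p$. The agent holds $K_i$ i.i.d.\ samples from $\PP_i$, with empirical distribution $\Ph_i$.

\begin{assumption}\label{ass:game}
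The set $\mc X$ is nonempty, compact, convex and semialgebraic. For each $i\in\mc N$:
\begin{enumerate}
\item[(i)] $\Xi_i$ is compact and semialgebraic, with diameter at most $D_i>0$;
\item[(ii)] $h_i$ is continuous and semialgebraic on $\R^{n_1+\dots+n_N}\times\Xi_i$, and it is convex and differentiable in $x_i$;
\item[(iii)] $\nabla_{x_i}h_i$ is continuous, and it is $L_i$-Lipschitz in $\xi_i$ for every $x\in\mc X$, where $L_i>0$. \hfill$\square$
\end{enumerate}
\end{assumption}
None of our bounds depends on the number or the degrees of the polynomials involved.

Let $d_W$ be the $1$-Wasserstein distance between distributions on $\Xi_i$. For a radius $\epsilon_i\ge0$, the robust cost is
\[
\mc R_i(x):=\sup\{\E_{\mathbb Q}[h_i(x,\xi_i)]: d_W(\mathbb Q,\Ph_i)\le\epsilon_i\}.
\]
For $\epsilon_i>0$, strong duality \cite[Theorem~1]{GK} gives
\begin{equation}\label{eq:dual}
\mc R_i(x)=\min_{\lambda\ge0}\big\{\lambda\epsilon_i+\E_{\Ph_i}[g_i(x,\lambda,\xi)]\big\},\qquad
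g_i(x,\lambda,\xi):=\max_{\xi'\in\Xi_i}\{h_i(x,\xi')-\lambda\|\xi'-\xi\|\}.
\end{equation}
In particular, $\mc R_i$ is semialgebraic. We let agent $i$ minimize $\mc R_i(x)+\omega_i^\top x_i$, and we call $\omega_i\in\R^{n_i}$ its \emph{tilt}. Zero tilts give the game of \cite{PFG}.

\begin{definition}\label{def:eq}
A point $x\in\mc X$ is a variational DR generalized Nash equilibrium (vDRGNE) if there are $v_j\in\partial_{x_j}\mc R_j(x)$, $j\in\mc N$, such that $-\col((v_j+\omega_j)_{j\in\mc N})\in N_{\mc X}(x)$. An \emph{equilibrium pair} of agent $i$ is a pair $(x,\lambda)$ in which $x$ is a vDRGNE and $\lambda$ attains the minimum in \eqref{eq:dual}.
\end{definition}
A vDRGNE always exists \cite[Proposition~1]{PFG}. Without shared constraints, the vDRGNEs are exactly the Nash equilibria \cite[Lemma~2]{PFG}.

We call $x$ \emph{certified} for agent $i$ if
\[
\E_{\PP_i}[h_i(x,\xi_i)]\le\mc R_i(x).
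\]
The agent's Nash gap in the true, untilted game is
\[
\gap_i(x):=\E_{\PP_i}[h_i(x,\xi_i)]-\min_{z_i:\,(z_i,x_{-i})\in\mc X}\E_{\PP_i}[h_i(z_i,x_{-i},\xi_i)].
\]
An agent that wants our guarantees randomizes as follows. Its rivals may use any radii and tilts.

\begin{assumption}\label{ass:noise}
For given $m_i\ge1$ and $\bar\epsilon_i>0$, agent $i$ draws $(\omega_i,\epsilon_i)\in\R^{n_i}\times(0,\infty)$ with density proportional to
\begin{equation}\label{eq:noise}
\exp\Big(-\frac{\|\omega_i\|/L_i+|\epsilon_i-\bar\epsilon_i|}{s_i}\Big),\qquad s_i:=\frac{2D_i}{\sqrt{m_iK_i}} .
\end{equation}
This draw, the dataset of agent $i$, and the collection of the datasets, radii and tilts of all other agents are mutually independent. \hfill$\square$
\end{assumption}
We denote by $M_i\in[1,\infty]$ the expected number of equilibrium pairs of agent $i$ in the resulting random game.

\begin{remark}\label{rem:mult}
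The minimizers in \eqref{eq:dual} are the supergradients of $\mc R_i(x)$ as a concave function of the radius. The multiplier is therefore unique wherever this function is differentiable. If $\Xi_i$ is finite, the objective in \eqref{eq:dual} is piecewise affine in $\lambda$, and each slope is $\epsilon_i$ minus an average of $K_i$ distances in $\Xi_i$. The multiplier is then unique for all but finitely many radii, and $M_i$ is simply the expected number of vDRGNEs. \hfill$\square$
\end{remark}

\section{A Counting Inequality for Sample-Average Inclusions}\label{sec:count}
Let $\xi^{(1)},\dots,\xi^{(K)}$ be i.i.d.\ with distribution $\PP$ on $\Xi$, and let $\Ph$ be their empirical distribution. Let $w\in\R^d$ be an independent random vector. We denote by $\mc S$ the set of all $t\in\Theta$ such that
\begin{equation}\label{eq:incl}
w\in C_0(t)+\frac1K\sum_{k=1}^KC(t,\xi^{(k)}).
\end{equation}
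The dimension of $\Theta$ is arbitrary.

\begin{assumption}\label{ass:incl}
\leavevmode
\begin{enumerate}
\item[(i)] The sets $\Theta,\Xi$ and the maps $C_0,C$ are semialgebraic. The values of $C_0$ and $C$ are nonempty closed convex subsets of $\R^d$.
\item[(ii)] For every $t$, the set $\bigcup_{\xi\in\Xi}C(t,\xi)$ has diameter at most one.
\item[(iii)] The vector $w$ has a density $\nu$ that is positive on a convex set $W$ containing all possible right-hand sides of \eqref{eq:incl}. For some $\kappa,\gamma\ge0$ and all $w,w'\in W$ with $\|w-w'\|\le1$, it holds that $|\ln\nu(w)-\ln\nu(w')|\le\kappa+\gamma\|w-w'\|$. \hfill$\square$
\end{enumerate}
\end{assumption}

Consider $2K$ points $\xi_k^{\pm1}\in\Xi$, $k=1,\dots,K$. For a sign vector $\sigma$, let $\mc S^\sigma(w)$ be the solution set of \eqref{eq:incl} for the sample $(\xi_k^{\sigma_k})_{k}$. The next lemma parametrizes all $2^K$ solution sets at once. It takes care of the kinks of the robust cost, on which equilibria can lie with positive probability.

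\begin{lemma}\label{lem:param}
Let Assumption~\ref{ass:incl}(i) hold, and let every $\mc S^\sigma(w)$ be finite for almost every $w\in\R^d$. Then there are an open set $U\subseteq\R^d$, a Borel map $\tau:U\to\Theta$, and $C^1$ maps $c_0,c_{(k,\pm1)}:U\to\R^d$ with
\[
c_0(u)\in C_0(\tau(u)),\qquad c_{(k,\pm1)}(u)\in\tfrac1KC(\tau(u),\xi_k^{\pm1}),
\]
such that the following holds for $\Phi^\sigma:=c_0+\sum_kc_{(k,\sigma_k)}$. For every $\sigma$ and almost every $w$, the map $\tau$ is a bijection from $(\Phi^\sigma)^{-1}(w)$ onto $\mc S^\sigma(w)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

\begin{theorem}\label{thm:count}
Let Assumption~\ref{ass:incl} hold, and let $\E|\mc S|<\infty$. Let $f$ be a Borel map from $\Theta\times\Xi$ to a Euclidean space with $\diam f(t,\Xi)\le1$ for all $t$. Set $\Delta(t):=\|\E_\PP[f(t,\xi)]-\E_{\Ph}[f(t,\xi)]\|$. Then, for every $\delta>0$,
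\[
\E\,\big|\{t\in\mc S:\Delta(t)>\delta\}\big|\;\le\;2\cdot6^d\exp\Big(2\kappa+\frac{\gamma^2}K-\frac{K\delta^2}8\Big)\,\E|\mc S| .
\]
\end{theorem}
\begin{proof}
\emph{Symmetrization.} Fix $\theta>0$, draw the $2K$ points $\xi_k^{\pm1}$ independently from $\PP$, and set
\[
b^\sigma(t):=\exp\Big\|\frac\theta K\sum_k\sigma_k\big(f(t,\xi_k^{1})-f(t,\xi_k^{-1})\big)\Big\|.
\]
For each $\sigma$, the sample $(\xi_k^{-\sigma_k})_k$ is an independent copy of $(\xi_k^{\sigma_k})_k$. Jensen's inequality therefore gives
\begin{equation}\label{eq:sym}
\E\sum_{t\in\mc S}e^{\theta\Delta(t)}\le\E\,\E_\sigma\int\sum_{t\in\mc S^\sigma(w)}b^\sigma(t)\,\nu(w)\,dw,
\qquad\text{while}\qquad
\E|\mc S|=\E\,\E_\sigma\int|\mc S^\sigma(w)|\,\nu(w)\,dw .
\end{equation}

\emph{Change of variables.} We have $\E|\mc S|<\infty$ and $\nu>0$ on $W$, and there are no solutions for $w\notin W$. Hence Lemma~\ref{lem:param} applies to almost every choice of the $2K$ points. Fix such a choice and let $J^\sigma(u):=\det\mathrm D\Phi^\sigma(u)$. By \eqref{eq:area}, the two integrals in \eqref{eq:sym} equal, respectively,
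\begin{equation}\label{eq:two}
\int_Ub^\sigma(\tau(u))\,|J^\sigma(u)|\,\nu(\Phi^\sigma(u))\,du
\qquad\text{and}\qquad
\int_U|J^\sigma(u)|\,\nu(\Phi^\sigma(u))\,du .
\end{equation}

\emph{Pointwise comparison.} Fix $u\in U$ and drop it from the notation. The entries of the $d\times d$ matrix $\mathrm D\Phi^\sigma$ are affine in $\sigma$. Thus $J=J^\sigma$ is a polynomial of degree at most $d$ in $\sigma$.

Moreover, $\Phi^\sigma=\bar\Phi+\sum_k\sigma_ka_k$, where $\bar\Phi:=\E_\sigma\Phi^\sigma\in W$ and $\|a_k\|\le1/(2K)$. With $Y:=\kappa+\gamma\|\sum_k\sigma_ka_k\|$, Assumption~\ref{ass:incl}(iii) gives
\begin{equation}\label{eq:dens}
e^{-Y}\nu(\bar\Phi)\le\nu(\Phi^\sigma)\le e^{Y}\nu(\bar\Phi).
\end{equation}
Apply H\"older's inequality with exponents $2$, $8/3$ and $8$ to the product $J^2=(|J|e^{-Y})^{1/2}\,|J|^{3/2}\,e^{Y/2}$. This yields
\[
\|J\|_{L^2}^2\le\big(\E_\sigma[|J|e^{-Y}]\big)^{1/2}\,\|J\|_{L^4}^{3/2}\,\|e^Y\|_{L^4}^{1/2}.
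\]
By Lemma~\ref{lem:rad}(i), it follows that $\|J\|_{L^2}\le3^{3d/2}\|e^Y\|_{L^4}\,\E_\sigma[|J|e^{-Y}]$. Writing $b=b^\sigma(\tau(u))$, we obtain
\[
\E_\sigma[b\,|J|e^Y]\le\|b\|_{L^4}\|e^Y\|_{L^4}\|J\|_{L^2}
\le3^{3d/2}\,\|b\|_{L^4}\|e^Y\|_{L^4}^2\,\E_\sigma[|J|e^{-Y}].
\]
Lemma~\ref{lem:rad}(ii) gives $\|b\|_{L^4}\le2^{1/4}e^{2\theta^2/K}$ and $\|e^Y\|_{L^4}^2\le2^{1/2}e^{2\kappa+\gamma^2/K}$. Using \eqref{eq:dens} and $3^{3/2}<6$, we conclude that
\[
\E_\sigma\big[b\,|J|\,\nu(\Phi^\sigma)\big]\le\Gamma\,\E_\sigma\big[|J|\,\nu(\Phi^\sigma)\big],
\qquad\Gamma:=2\cdot6^de^{2\kappa+(\gamma^2+2\theta^2)/K}.
\]

Integrate this inequality over $u$ and over the $2K$ points. By \eqref{eq:sym} and \eqref{eq:two}, we get $\E\sum_{t\in\mc S}e^{\theta\Delta(t)}\le\Gamma\,\E|\mc S|$. Each $t$ with $\Delta(t)>\delta$ contributes at least $e^{\theta\delta}$ to the sum. The choice $\theta=K\delta/4$ completes the proof.
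\end{proof}

\begin{remark}
Very small perturbations are allowed at a logarithmic price. A density proportional to $(1+\|w-\bar w\|/s)^{-d-1}$ satisfies Assumption~\ref{ass:incl}(iii) with $\gamma=0$ and $\kappa=(d+1)\ln(1+1/s)$. \hfill$\square$
\end{remark}

\section{Statistical Guarantees for Data-Driven vDRGNEs}\label{sec:stat}
\subsection{Out-of-Sample Certificates and Nash Gaps}
Only $n_i+1$ of the equilibrium conditions involve the data of agent $i$. All the others can be absorbed into $\Theta$ and $C_0$. This gives the following consequence of Theorem~\ref{thm:count}.

\begin{lemma}\label{lem:game}
Let Assumption~\ref{ass:game} hold, and let agent $i$ satisfy Assumption~\ref{ass:noise}. Let $\beta_i\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m_i\ge2n_i+4+\ln(M_i/\beta_i).
\end{equation}
Let $f(x,\lambda,\xi)$ be a vector-valued Borel map with $\diam f(x,\lambda,\Xi_i)\le B$ for all $x\in\mc X$ and $\lambda\ge0$. Then, with probability at least $1-\beta_i/3$, every equilibrium pair $(x,\lambda)$ of agent $i$ satisfies
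\[
\big\|\E_{\PP_i}[f(x,\lambda,\xi)]-\E_{\Ph_i}[f(x,\lambda,\xi)]\big\|\le4B\sqrt{m_i/K_i}.
\]
Moreover, for every $x\in\mc X$ and $v_i\in\partial_{x_i}\mc R_i(x)$, it always holds that $\|v_i-\E_{\Ph_i}[\nabla_{x_i}h_i(x,\xi)]\|\le L_i\epsilon_i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

In \eqref{eq:m}, the number $M_i$ refers to the law \eqref{eq:noise} that is actually used. Any bound on the number of equilibrium pairs that holds for almost all tilts and radii can be substituted for it. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:game} hold. Let agent $i$ satisfy Assumption~\ref{ass:noise} and \eqref{eq:m}, with
\[
\bar\epsilon_i=6\rho_i,\qquad\rho_i:=D_i\sqrt{m_i/K_i}.
\]
Then, with probability at least $1-\beta_i$, it holds that $\epsilon_i\in[4\rho_i,8\rho_i]$ and $\|\omega_i\|\le4L_i\rho_i$, and every vDRGNE $x$ satisfies:
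\begin{enumerate}
\item[(i)] $\E_{\PP_i}[h_i(x,\xi_i)]\le\mc R_i(x)$;
\item[(ii)] $\|v_i+\omega_i-\E_{\PP_i}[\nabla_{x_i}h_i(x,\xi_i)]\|\le16L_i\rho_i$ for all $v_i\in\partial_{x_i}\mc R_i(x)$;
\item[(iii)] $\gap_i(x)\le16L_i\rho_i\diam X_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
We omit the index $i$ where possible. Note that $ms=2\rho$.

The radius is a Laplace variable conditioned on an event of probability at least $1/2$. Hence $|\epsilon-\bar\epsilon|>2\rho$ has probability at most $2e^{-m}$. The variable $\|\omega\|/(Ls)$ has the Gamma distribution with shape $n$, so $\E\exp(\|\omega\|/(2Ls))=2^n$. Hence $\|\omega\|>4L\rho$ has probability at most $2^ne^{-m}$. By \eqref{eq:m}, these two probabilities sum to at most $\beta/3$.

Define
\begin{equation}\label{eq:f}
f(x,\lambda,\xi):=g(x,\lambda,\xi)/\lambda\quad\text{for }\lambda>0,\qquad f(x,0,\xi):=0.
\end{equation}
This function is $1$-Lipschitz in $\xi\in\R^p$. Apply Lemma~\ref{lem:game} to $f$ with $B=D$, and to $\nabla_{x_i}h$ with $B=LD$. With probability at least $1-\beta$, both conclusions hold together with the bounds on $\epsilon$ and $\omega$.

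On this event, let $x$ be a vDRGNE, and let $\lambda$ attain the minimum in \eqref{eq:dual}. If $\lambda=0$, then $\mc R(x)=\max_\xi h(x,\xi)$ and (i) is clear. Otherwise, since $h\le g$ and $\epsilon\ge4\rho$,
\begin{equation}\label{eq:cert}
\E_\PP[h(x,\xi)]\le\E_\PP[g]=\E_{\Ph}[g]+\lambda\big(\E_\PP[f]-\E_{\Ph}[f]\big)\le\E_{\Ph}[g]+\lambda\epsilon=\mc R(x).
\end{equation}
The norm in (ii) is at most $L\epsilon+\|\omega\|+4L\rho\le16L\rho$.

For (iii), take $v_i$ from Definition~\ref{def:eq}. Then $(v_i+\omega)^\top(x_i-z_i)\le0$ for every feasible deviation $z_i$. By convexity, the true gain from this deviation is at most
\[
\E_\PP[\nabla_{x_i}h]^\top(x_i-z_i)\le\big(\E_\PP[\nabla_{x_i}h]-v_i-\omega\big)^\top(x_i-z_i),
\]
and (ii) applies.
\end{proof}

The tilt is thus of the same order as the bound $L_i\epsilon_i$ on the change in the gradient caused by the ambiguity set itself.

\subsection{A Smaller Radius in Fixed Dimension}
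\begin{theorem}\label{thm:refined}
Let Assumption~\ref{ass:game} hold with $p\ge3$, and let $\Xi_i$ lie in a cube of diameter $D_i$. Let agent $i$ satisfy Assumption~\ref{ass:noise} and \eqref{eq:m}, with
\[
\bar\epsilon_i\ge\frac{D_i}{\sqrt{K_i}}\Big(10\,m_i^{1/2-1/p}+3\sqrt{\ln(3/\beta_i)}\Big).
\]
Then, with probability at least $1-\beta_i$, every vDRGNE is certified for agent $i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}
For fixed $p$ and $\beta_i$, this radius has order $K_i^{-1/2}$ when $m_i$ is bounded. It reaches the order $K_i^{-1/p}$ used in \cite{PFG} when $m_i\asymp K_i$.

\subsection{Collective Guarantees and Monotone Games}
Let $F_\PP(x):=\col((\E_{\PP_i}[\nabla_{x_i}h_i(x,\xi_i)])_{i\in\mc N})$ be the true pseudogradient.

\begin{corollary}
Let every agent satisfy the conditions of Theorem~\ref{thm:main}. Then, with probability at least $1-\sum_i\beta_i$, its conclusions hold for all agents simultaneously. Suppose in addition that $F_\PP$ is $\alpha$-strongly monotone on $\mc X$, with variational equilibrium $x^\star$. Then, on the same event, every vDRGNE $x$ satisfies $\|x-x^\star\|\le\frac{16}\alpha(\sum_iL_i^2\rho_i^2)^{1/2}$.
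\end{corollary}
\begin{proof}
The first claim is a union bound. The two variational inequalities give $\alpha\|x-x^\star\|^2\le(F_\PP(x)-v-\omega)^\top(x-x^\star)$, with $v$ as in Definition~\ref{def:eq}. Now use Theorem~\ref{thm:main}(ii).
\end{proof}
Take $\beta_i=\beta/N$, and suppose that each $M_i$ is at most polynomial in $N$ and $K_i$. Then the radii can be chosen of order $D_i\sqrt{(n_i+\ln(NK_i/\beta))/K_i}$.

For zero radii, scenario-wise monotonicity settles the count, and no modulus is needed.

\begin{corollary}\label{cor:mono}
Let Assumption~\ref{ass:game} hold, and let all radii be zero. Suppose that $x\mapsto\col((\nabla_{x_j}h_j(x,\xi_j))_{j\in\mc N})$ is strictly monotone on $\mc X$ for every $\xi\in\prod_j\Xi_j$. Let agent $i$ draw only its tilt as in Assumption~\ref{ass:noise}, with the same independence and with $m_i=2n_i+4+\ln(1/\beta_i)$. Then the variational equilibrium $x$ is unique, and with probability at least $1-\beta_i$,
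\[
\gap_i(x)\le8L_i\rho_i\diam X_i,\qquad
\big|\E_{\PP_i}[h_i(x,\xi)]-\E_{\Ph_i}[h_i(x,\xi)]\big|\le4\sqrt{m_i/K_i}\,\diam h_i(x,\Xi_i).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\section{Lower Bounds on the Radius}\label{sec:lower}
This section shows that the dependence on $M_i$ in Theorem~\ref{thm:refined}, the tilt, and the expectation in the definition of $M_i$ are all needed.

\subsection{A Family of Games}
Fix $p\ge3$ and integers $2\le q\le K$, and set
\[
r:=\frac{q^{-1/p}}8,\qquad\epsilon^\star_q:=\frac r{40}\sqrt{\frac qK}=\frac{q^{1/2-1/p}}{320\sqrt K}.
\]
A regular grid provides points $\zeta_1,\dots,\zeta_q\in[0,1]^p$ at mutual distance at least $4r$ such that the points $\zeta_c':=\zeta_c+(r,0,\dots,0)$ also lie in $[0,1]^p$. Let $\Xi_1$ consist of these $2q$ points, and let $\PP_1$ be uniform on $\zeta_1,\dots,\zeta_q$.

Only agent~1 faces uncertainty. It has $K$ samples and a scalar decision $u$, and there are no shared constraints. The decisions of the rivals include a vector $y\in[0,1]^q$. The cost of agent~1 is
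\begin{equation}\label{eq:wells}
h_1(x,\zeta_c')=\tfrac12u^2-u\varphi_c,\qquad
h_1(x,\zeta_c)=\tfrac12u^2-u\varphi_c-a_c,\qquad a_c:=r(1-y_c/2).
\end{equation}
The coefficients $\varphi_c$ may depend on rival decisions other than $y$. We require $|\varphi_c|\le r/8$ and $|u\varphi_c|\le r/8$ on the feasible set, so that $L_1=1$ is admissible.

Let $\mu_c$ be the empirical frequency of $\zeta_c$. Define $y^\mu\in\{0,1\}^q$ by $y_c^\mu=1$ if and only if $\mu_c<1/q$. Thus $y^\mu$ raises the cost exactly at the points that are underrepresented in the sample.

\begin{lemma}\label{lem:wells}
The following hold on the feasible set.
\begin{enumerate}
\item[(i)] If $\epsilon_1\le r$, then $\mc R_1(x)-\E_{\Ph_1}[h_1(x,\xi)]$ depends on $x$ only through $y$, and it is at most $\epsilon_1$.
\item[(ii)] If $\epsilon_1\ge r$, then $\mc R_1(x)$ does not depend on $y$.
\item[(iii)] With probability at least $1-e^{-q/150}$, no profile with $y=y^\mu$ is certified at any radius $\epsilon_1\le\epsilon_q^\star$.
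\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The next lemma lets a rival read the data in spite of the tilt. It is a finite variant of the Venetian blind construction for sets with prescribed projections \cite{Dav,Fal}.

\begin{lemma}\label{lem:blind}
Let $\Sigma$ be a nonempty finite set of probability vectors in $\R^q$, and let $\eta>0$. Let $\psi:[t_0,t_1]\to\R^q$ be affine, with a slope $v$ such that $\mu^\top v>0$ for all $\mu\in\Sigma$. Then there are a continuous piecewise affine map $\tilde\psi$ and pairwise disjoint sets $A_\mu\subset(t_0,t_1)$, $\mu\in\Sigma$, each a finite union of closed intervals, such that:
\begin{enumerate}
\item[(i)] $\tilde\psi$ agrees with $\psi$ at $t_0$ and $t_1$, and $\max_t\|\tilde\psi(t)-\psi(t)\|_\infty\le\eta$;
\item[(ii)] for each $\mu\in\Sigma$ and all $z\in\R$ outside a set of measure at most $\eta$, the equations $\mu^\top\tilde\psi(t)=z$ and $\mu^\top\psi(t)=z$ have the same number of solutions, and any solution of the first lies in $A_\mu$.
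\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Failure of the Certificate}
\begin{theorem}\label{thm:lower}
Let $p\ge3$ and $2\le q\le K$. For each of the following statements, there is a game of the above form that satisfies Assumption~\ref{ass:game} and for which the statement holds.
\begin{enumerate}
\item[(a)] There are exactly $3^q$ equilibria for every dataset, tilt and radius of agent~1. With probability at least $1-e^{-q/150}$, for every tilt and every $\epsilon_1\le\epsilon^\star_q$, one of them is not certified.
\item[(b)] The tilts are zero, and the equilibrium is unique for every dataset and radius. With probability at least $1-e^{-K/150}$, it is not certified for any $\epsilon_1\le K^{-1/p}/320$. The rivals are $O(K\ln K)$ agents with scalar decisions, and the best response of each is a $2$-Lipschitz function of one other decision.
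\item[(c)] Let $\eta>0$ and a density for $\omega_1$ be given in advance, with $\omega_1$ independent of the data. With probability at least $1-\eta-e^{-K/150}$, for every $\epsilon_1\le K^{-1/p}/320$, the equilibrium is unique and not certified.
\end{enumerate}
\end{theorem}
\begin{proof}
We say that a rival \emph{tracks} a function of the other decisions if its cost is its squared distance from the value of that function. Its best response is the projection of this value onto its decision set.

(a) Let $\varphi=0$ and $u\in[0,1]$. The best response of agent~1 is unique and does not depend on the rivals. One rival chooses $y'\in[0,1]^q$ and tracks $y$. Another chooses $y$ and tracks $(2y_c'-\frac12)_c$. Their equilibria are the points $y=y'\in\{0,\frac12,1\}^q$. These include $y^\mu$, so Lemma~\ref{lem:wells}(iii) applies.

(b) We use the familiar device of encoding a dataset in the digits of a single average. Take $q=K$, and let $N_c:=K\mu_c$. Then $y_c^\mu=1$ if and only if $N_c=0$. Let $b$ be the smallest integer with $B:=2^b\ge8K/r$, so that $b=O(\ln K)$. Put $\varphi_c=KB^{-c}$ and $u\in[0,1]$.

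By Lemma~\ref{lem:wells}(i)--(ii) and strong convexity, at every radius agent~1 has a unique best response, which does not depend on the rivals. For $\epsilon_1\le r$, it is $u=\sum_cN_cB^{-c}$.

All rivals choose from $[0,1]$. Set $z_0=u$, and let $z_k$ track $1-|2z_{k-1}-1|$ for $k=1,\dots,bK$. At equilibrium, $z_k=2\dist(2^{k-1}u,\mathbb Z)$. For $\epsilon_1\le r$, since $K/B\le1/4$, this gives
\[
z_{b(c-1)+1}=2\sum_{c'\ge c}N_{c'}B^{c-1-c'}.
\]
This number is at most $1/(2B)$ if $N_c=0$, and at least $2/B$ otherwise.

For each $c$, attach to this agent a chain of $b$ further agents, each tracking twice the decision of its predecessor. The last decision $z$ in the chain is at most $1/2$ if $N_c=0$, and equals $1$ otherwise. Let $y_c$ track $2-2z$. The best responses form an acyclic system, so the equilibrium is always unique. For $\epsilon_1\le r$, it has $y=y^\mu$, and Lemma~\ref{lem:wells}(iii) applies.

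(c) Take $q=K$. Choose $T\ge1$ such that $|\omega_1|\ge T$ has probability at most $\eta/2$. Choose $\eta'\in(0,r/(8T)]$ such that $-\omega_1$ falls in any set of measure at most $\eta'$ with probability at most $\eta/2$. Apply Lemma~\ref{lem:blind} with tolerance $\eta'$ to $\psi(t)=(t,\dots,t)$ on $[-T,T]$, where $\Sigma$ is the set of all possible frequency vectors.

Put $\varphi:=\psi-\tilde\psi$, extended by zero. Let $Y$ be a continuous piecewise affine map that equals $y^\mu$ on $A_\mu$ for every $\mu\in\Sigma$. Agent~1 chooses $u\in[-T,T]$ and has the cost \eqref{eq:wells} with coefficients $\varphi_c(t)$. A single rival chooses $(t,y)\in[-T,T]\times[0,1]^q$ and tracks $(u,Y(u))$.

For $\epsilon_1\le r$, Lemma~\ref{lem:wells}(i) shows that the equilibria correspond to the solutions of
\[
u=\proj_{[-T,T]}\big(\mu^\top\varphi(u)-\omega_1\big).
\]
Since $\varphi(\pm T)=0$, for $|\omega_1|<T$ this is equivalent to $\mu^\top\tilde\psi(u)=-\omega_1$. Given the data, with probability at least $1-\eta$ there is exactly one solution, and it lies in $A_\mu$. Then $y=y^\mu$, and Lemma~\ref{lem:wells}(iii) applies.
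\end{proof}

By Remark~\ref{rem:mult}, $M_1=3^q$ in (a). Hence, for $n_i=1$ and $\ln M_i\le K_i$, the order of the radius in Theorem~\ref{thm:refined} cannot be improved, apart from a factor that depends on $p$ and $\beta_i$. In (b), $M_1=1$ for any radius with a density, so the tilt cannot be omitted. Part (c) applies to the tilt in \eqref{eq:noise}, and it excludes an a posteriori version of our theorems based on the observed number of equilibria.

\section{Conclusion}
In semialgebraic convex games with compact uncertainty sets and independent private datasets, an agent that randomizes its radius and tilt needs only one piece of information about the rest of the game to calibrate its ambiguity set. That piece is a bound on the expected number of equilibrium pairs. For scalar decisions and fixed $p\ge3$, the resulting dependence on this number and on the sample size is optimal in the range $\ln M_i\le K_i$.

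We have not determined the optimal dependence on the agent's own dimension. Other open questions are how to bound $M_i$ for specific market models, and how to treat dependent datasets, unbounded uncertainty sets and non-variational equilibria.

\appendix

\subsection{Proofs of Section~\ref{sec:count}}\label{app:count}
\begin{proof}[Proof of Lemma~\ref{lem:param}]
Let $\alpha$ range over $0$ and the pairs $(k,\pm1)$, and put $C_{(k,\pm1)}(t):=C(t,\xi_k^{\pm1})/K$. For each $\sigma$, define
\[
I^\sigma:=\{0\}\cup\{(k,\sigma_k):k\le K\},\qquad
C^\sigma(t):=\sum_{\alpha\in I^\sigma}C_\alpha(t),\qquad
V^\sigma(t):=\lin C^\sigma(t)=\sum_{\alpha\in I^\sigma}\lin C_\alpha(t).
\]
Thus $\mc S^\sigma(w)=\{t:w\in C^\sigma(t)\}$. The set of $w$ for which some $\mc S^\sigma(w)$ is infinite is semialgebraic and null. By (S2), so is its closure $E$.

\emph{Step 1: Partition.} By (S1), we can partition $\Theta$ into finitely many semialgebraic parts on each of which the following are constant, for all $\sigma$ and $\alpha$: the number $\dim V^\sigma(t)$, whether $\lin C_\alpha(t)\subseteq V^\sigma(t)$, and whether $C^\sigma(t)\subseteq E$. Fix a part $\Theta'$, and let $e:=\dim\Theta'$. Call $\sigma$ \emph{active} if $\dim V^\sigma=d-e$.

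We claim that $\bigcup_{t\in\Theta'}C^\sigma(t)$ is null if $\sigma$ is not active. This is clear if $C^\sigma(t)\subseteq E$ on $\Theta'$. Otherwise, $C^\sigma(t)\setminus E$ is a nonempty relatively open subset of the convex set $C^\sigma(t)$, so it has dimension $\dim V^\sigma$. The set
\[
\{(t,w):t\in\Theta',\ w\in C^\sigma(t)\setminus E\}
\]
therefore has dimension $e+\dim V^\sigma$. Its projection to $w$ has finite fibers, which gives $e+\dim V^\sigma\le d$. Since $\sigma$ is not active, the inequality is strict, and the claim follows from (S2).

\emph{Step 2: Selections.} Group the active sign vectors into classes according to the subspace $V^\sigma(t)$. By the choice of the partition, the classes do not depend on $t\in\Theta'$. Fix a class, with subspace $V(t)$, and let
\[
T:=\{(t,\pi):t\in\Theta',\ \pi\in V(t)\}.
\]
This is a semialgebraic set of dimension $d$. On $T$, define the semialgebraic maps $\tau(t,\pi):=t$ and
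\[
c_\alpha(t,\pi):=\begin{cases}\proj_{C_\alpha(t)}(\pi)&\text{if }\lin C_\alpha(t)\subseteq V(t),\\ \proj_{C_\alpha(t)}(0)&\text{otherwise,}\end{cases}
\qquad\Phi^\sigma:=\sum_{\alpha\in I^\sigma}c_\alpha .
\]
Note that $\Phi^\sigma(t,\pi)\in C^\sigma(t)$ for every $\sigma$.

\emph{Step 3: Sign vectors outside the class.} For these, $\Phi^\sigma(T)$ is null. If $\sigma$ is not active, this follows from Step~1. If $\sigma$ belongs to another class, then $\Phi^\sigma(t,\cdot)$ takes values in a translate of $V(t)\cap V^\sigma(t)$. This subspace has dimension less than $d-e$, so $\dim\Phi^\sigma(T)<d$.

\emph{Step 4: Sign vectors in the class.} For these, $\Phi^\sigma(t,\pi)=\sum_{\alpha\in I^\sigma}\proj_{C_\alpha(t)}(\pi)$. We show that, for almost every $w$, the map $\tau$ is a bijection from $(\Phi^\sigma)^{-1}(w)$ onto $\mc S^\sigma(w)\cap\Theta'$.

For surjectivity, note that the union over $t\in\Theta'$ of the relative boundaries of the sets $C^\sigma(t)$ has dimension less than $d$. We may therefore assume that $w\in\ri C^\sigma(t)=\sum_{\alpha\in I^\sigma}\ri C_\alpha(t)$. The problem
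\[
\min\Big\{\tfrac12\sum_{\alpha\in I^\sigma}\|v_\alpha\|^2:\ v_\alpha\in C_\alpha(t),\ \sum_{\alpha\in I^\sigma}v_\alpha=w\Big\}
\]
then has a solution and a Lagrange multiplier $\pi$ for the equality constraint \cite[Corollary~6.6.2 and Theorem~28.2]{Roc}. Hence $v_\alpha=\proj_{C_\alpha(t)}(\pi)$. Each of these sets lies in a translate of $V(t)$. Replacing $\pi$ by its orthogonal projection onto $V(t)$ therefore leaves every $v_\alpha$ unchanged. Thus $w=\Phi^\sigma(t,\pi)$ with $(t,\pi)\in T$.

For injectivity, suppose that $\Phi^\sigma(t,\pi)=\Phi^\sigma(t,\pi')=w$. Projections are firmly nonexpansive, so
\[
0=\sum_{\alpha\in I^\sigma}\big(c_\alpha(t,\pi)-c_\alpha(t,\pi')\big)^\top(\pi-\pi')\ge\sum_{\alpha\in I^\sigma}\|c_\alpha(t,\pi)-c_\alpha(t,\pi')\|^2 .
\]
All these projections thus agree at $\pi$ and $\pi'$. The preimage of a point under a projection is convex, so $\Phi^\sigma(t,\cdot)=w$ on the segment from $\pi$ to $\pi'$. Since $\dim T=d$, almost every fiber of $\Phi^\sigma$ is finite by (S2). For such $w$, we get $\pi=\pi'$.

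\emph{Step 5: Assembly.} Take the disjoint union of the sets $T$ over all parts and classes. By Steps 1, 3 and 4, it has the required bijection property for every $\sigma$. By (S3), after discarding a semialgebraic subset of dimension less than $d$, we can identify it with an open subset $U$ of finitely many disjoint cubes in $\R^d$, on which all $c_\alpha$ are $C^1$. The discarded subset has a null image under every $\Phi^\sigma$, so the property is preserved.
\end{proof}

\subsection{Proofs of Section~\ref{sec:stat}}\label{app:stat}
We omit the index $i$ where possible.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
The function $g$ is jointly convex in $(x_i,\lambda)$. By Danskin's theorem, its subdifferential in these variables is
\[
\partial g(x,\lambda,\xi)=\co\big\{(\nabla_{x_i}h(x,\xi'),-\|\xi'-\xi\|):\xi'\text{ attains the maximum in \eqref{eq:dual}}\big\}.
\]
Extend the objective in \eqref{eq:dual} by $+\infty$ for $\lambda<0$. The vector $(v_i,0)$ is a subgradient of this function at $(x_i,\lambda)$ if and only if $\lambda$ is a minimizer and $v_i\in\partial_{x_i}\mc R(x)$. Put $H(0):=[0,\infty)$ and $H(\lambda):=\{0\}$ for $\lambda>0$. The condition then reads
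\begin{equation}\label{eq:kkt}
(-v_i,\epsilon)\in\{0\}\times H(\lambda)-\frac1K\sum_k\partial g(x,\lambda,\xi^{(k)}).
\end{equation}
In particular, $v_i$ is an average of gradients at points to which the samples are moved by an average distance of at most $\epsilon$. This proves the last claim of the lemma.

Now condition on the datasets, radii and tilts of the rivals. For $x\in\mc X$, let $A(x)$ be the set of $a\in\R^n$ such that
\[
-(a,(v_j+\omega_j)_{j\ne i})\in N_{\mc X}(x)\quad\text{for some }v_j\in\partial_{x_j}\mc R_j(x),\ j\ne i.
\]
The subdifferentials are compact and convex, so $A(x)$ is closed and convex. The map $A$ is semialgebraic, and it does not involve the data or the perturbation of agent $i$. Let $\Theta:=\{(x,\lambda):x\in\mc X,\ A(x)\ne\emptyset,\ \lambda\ge0\}$. By \eqref{eq:kkt}, the equilibrium pairs are exactly the points of $\Theta$ that satisfy
\[
(\omega,\epsilon)\in A(x)\times H(\lambda)-\frac1K\sum_k\partial g(x,\lambda,\xi^{(k)}).
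\]

In the variable $w:=(\omega/L,\epsilon)/(\sqrt2D)$, this is \eqref{eq:incl} with $d=n+1$. Assumption~\ref{ass:incl}(ii) holds because the gradients range over a set of diameter at most $LD$ and the distances lie in $[0,D]$. All right-hand sides lie in $W=\R^n\times[0,\infty)$. On $W$, the density \eqref{eq:noise}, extended continuously to the boundary, satisfies Assumption~\ref{ass:incl}(iii) with $\kappa=0$ and $\gamma=2D/s=\sqrt{mK}$.

Apply Theorem~\ref{thm:count} to $f/B$ with $\delta=4\sqrt{m/K}$, and average over the variables of the rivals. The expected number of pairs that violate the claimed bound is at most $2\cdot6^{n+1}Me^{-m}$. Since $6^{n+2}\le e^{2n+4}$, this is at most $\beta/3$ by \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
We treat the fine scales by Lemma~\ref{lem:game}, and the coarse scales by the usual dyadic estimate \cite{FG}. Let $j\ge0$ be the integer with $2^{pj}\le m<2^{p(j+1)}$. Let $\pi_l(\xi)$ be the center of the dyadic subcube of level $l$ that contains $\xi$. Take $f$ from \eqref{eq:f}, and set $\ell:=\ln(3/\beta)$. By \eqref{eq:m}, $\ell\le m$.

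The values of $f-f\circ\pi_j$ lie in an interval of length $D2^{-j}\le2Dm^{-1/p}$. By Lemma~\ref{lem:game}, with probability at least $1-\beta/3$, the sampling error of this function is at most $8Dm^{1/2-1/p}/\sqrt K$ at all equilibrium pairs.

The function $f\circ\pi_l-f\circ\pi_{l-1}$ is constant on each subcube $Q$ of level $l$, and its absolute value is at most $D2^{-l-1}$. For every $(x,\lambda)$, the sampling error of $f\circ\pi_j$ is therefore at most
\[
Z:=\sum_{l=1}^jD2^{-l-1}\sum_{Q\text{ of level }l}|\PP(Q)-\Ph(Q)|.
\]
The inner sum has expectation at most $\sqrt{2^{pl}/K}$. Since $p\ge3$, summing the geometric series gives $\E Z\le2Dm^{1/2-1/p}/\sqrt K$. Changing one sample changes $Z$ by at most $D/K$. By McDiarmid's inequality, $Z\le\E Z+D\sqrt{\ell/K}$ with probability at least $1-\beta/3$.

Finally, $\epsilon\ge\bar\epsilon-s\ell\ge\bar\epsilon-2D\sqrt{\ell/K}$ with probability at least $1-e^{-\ell}=1-\beta/3$. On the intersection of the three events, $\E_\PP[f]-\E_{\Ph}[f]\le\epsilon$ at every equilibrium pair. We conclude as in \eqref{eq:cert}.
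\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
The empirical pseudogradient is an average of strictly monotone maps with respect to $\bigotimes_j\Ph_j$. Hence there is exactly one variational equilibrium for all data and tilts. With $A$ as in the proof of Lemma~\ref{lem:game}, it is characterized by
\[
\omega\in A(x)-\frac1K\sum_k\nabla_{x_i}h(x,\xi^{(k)}).
\]
In the variable $w=\omega/(LD)$, Assumption~\ref{ass:incl} holds with $d=n$, $\kappa=0$ and $\gamma=\sqrt{mK}$.

Apply Theorem~\ref{thm:count} with $\delta=4\sqrt{m/K}$ to $\nabla_{x_i}h/(LD)$ and to $h(x,\cdot)/\diam h(x,\Xi)$, where the latter is read as zero if the diameter vanishes. Each bound fails with probability at most $\beta/3$, and so does the bound $\|\omega\|\le4L\rho$. The estimate of the gap then follows as in Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}\label{app:lower}
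\begin{proof}[Proof of Lemma~\ref{lem:wells}]
Part (i) is trivial for $\epsilon_1=0$, so let $\epsilon_1>0$. Note that $a_c\in[r/2,r]$. Moving from $\zeta_c$ to a point with another index gains at most $5r/4$ and covers a distance of at least $3r$. For $\lambda\ge1/2$, the objective in \eqref{eq:dual} therefore equals
\begin{equation}\label{eq:wdual}
\E_{\Ph_1}[h_1(x,\xi)]+\lambda\epsilon_1+\sum_c\mu_c\max\{a_c-\lambda r,0\}.
\end{equation}
For $\lambda<1/2$, the objective is at least \eqref{eq:wdual}.

(i) If $\epsilon_1\le r$, then \eqref{eq:wdual} is nonincreasing on $[0,1/2]$. Hence $\mc R_1(x)$ is the minimum of \eqref{eq:wdual} over $\lambda\ge1/2$. Taking $\lambda=1$ gives the upper bound.

(ii) If $\epsilon_1\ge r$, then \eqref{eq:wdual} is nondecreasing, so the minimum in \eqref{eq:dual} can be restricted to $\lambda\le1/2$. For such $\lambda$, replacing a destination $\zeta_c$ by $\zeta_c'$ gains $a_c\ge r/2$ and costs at most $\lambda r\le r/2$. The maximum defining $g_1$ can thus be restricted to the points $\zeta_c'$, where $h_1$ does not depend on $y$.

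(iii) Let $Z:=\frac12\sum_c|\mu_c-1/q|$. If $y=y^\mu$ and $\epsilon_1\le r$, then (i) gives
\[
\E_{\PP_1}[h_1(x,\xi)]-\mc R_1(x)\ge\tfrac r2Z-\tfrac r4Z-\epsilon_1=\tfrac r4Z-\epsilon_1 .
\]
It remains to show that $Z>\frac1{10}\sqrt{q/K}$ with the stated probability.

The centered binomial variable $X=K\mu_c-K/q$ has variance $v\ge K/(2q)\ge1/2$, and $\E X^4\le3v^2+v\le5v^2$. By H\"older's inequality, $\E|X|\ge v^{3/2}/(\E X^4)^{1/2}\ge\sqrt{v/5}$. Hence $\E Z\ge\sqrt{q/(40K)}\ge0.158\sqrt{q/K}$. Changing one sample changes $Z$ by at most $1/K$. By McDiarmid's inequality, the event $Z\le\frac1{10}\sqrt{q/K}$ has probability at most $\exp(-2(0.058)^2q)\le e^{-q/150}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
We argue by induction on $|\Sigma|$. If $\Sigma=\{\mu\}$, take $\tilde\psi=\psi$, and let $A_\mu$ be a sufficiently large closed subinterval of $(t_0,t_1)$.

Let $|\Sigma|\ge2$. The vectors $\mu/(\mu^\top v)$ are distinct, so there is a vector $v'$ for which the ratios $\mu^\top v'/\mu^\top v$ are not all equal. After subtracting a multiple of $v$ from $v'$ and rescaling, the smallest ratio is $0$ and the largest is $1$. Put $v'':=v-v'$. Each of $v'$ and $v''$ has a nonnegative inner product with every $\mu\in\Sigma$. This product is zero for at least one $\mu$ and positive for at least one $\mu$.

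Divide $[t_0,t_1]$ into an even number $Q$ of equal intervals. Replace $\psi$ by the continuous map with the same endpoints whose slopes alternate between $2v'$ and $2v''$. For large $Q$, this map stays within $\eta/2$ of $\psi$. Its inner product with each $\mu\in\Sigma$ is nondecreasing in $t$. Hence the number of solutions in (ii) is unchanged for all but finitely many $z$.

On each of the $Q$ intervals, let $\Sigma'$ be the set of $\mu\in\Sigma$ whose inner product with the slope is positive. This is a nonempty proper subset of $\Sigma$. Apply the induction hypothesis on that interval to $\Sigma'$, with tolerance $\eta':=\eta/(2Q)$. For $\mu\notin\Sigma'$, the function $\mu^\top\tilde\psi$ stays within $\eta'$ of a constant on the interval. It therefore contributes no solution, except for $z$ in a set of measure at most $2\eta'$.

Let $A_\mu$ be the union of the sets obtained on the intervals where $\mu\in\Sigma'$. These unions are pairwise disjoint. The exceptional set for each $\mu$ has measure at most $2Q\eta'=\eta$, and $\tilde\psi$ stays within $\eta/2+\eta'\le\eta$ of $\psi$.
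\end{proof}

\end{document}
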